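\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\S{\mathcal{S}}\def\X{\mathcal{X}}\def\F{\mathcal{F}}\def\D{\mathcal{D}}
\def\Reg{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}{D_{\mathrm{KL}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}

\title{Mirror Descent on Chains: Minimax Convex Optimization\\ for Every Domain and Every Heavy-Tailed Noise Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex optimization over a compact convex set $\S\subset\R^d$ from $T$ unbiased gradients whose one-dimensional marginals have tails no heavier than those of a given random vector $\xi$. Nothing beyond integrability is assumed of $\xi$. We prove that the minimax regret equals, up to universal constants, an explicit majorizing-measure functional of the pair $(\S,\xi)$. For a fixed objective, the same functional gives the minimax error up to a factor $\log(e\min\{d,T\})$. Under power-law tails of index $1+\kappa$, the rate is $T^{-\kappa/(1+\kappa)}$ times a truncated form of Talagrand's functional $\gamma_{(1+\kappa)/\kappa}(\S)$. The upper bound is attained, also with high probability, by mirror descent with a multiscale entropy on chains of points. The lower bound comes from an oracle whose output is distributed as pure noise and which, at every scale, discloses at most half of the information about the solution.
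\end{abstract}

\section{Introduction}

Let $\S\subset\R^d$ be compact and convex, and consider the problem
\[
\underset{x\in\S}{\text{minimize}}\ f(x),
\]
where the convex function $f$ is accessible only through $T$ unbiased stochastic subgradients. In many learning tasks these subgradients are heavy-tailed, and stable laws with infinite variance are a common model for them \cite{SSG19}. Vural, Yu, Balasubramanian, Volgushev and Erdogdu \cite{VYB22} asked for the best error attainable with such an oracle, and for an algorithm that attains it. They answered both questions when $\S$ is a cube and an $\ell_q$ norm of the gradient has a bounded $(1+\kappa)$-th moment. Their optimal algorithm is stochastic mirror descent (SMD).

That answer concerns one domain, and it measures the size of the noise by one moment of one norm. Much can be lost in this way. Put $\beta=\kappa/(1+\kappa)$. For rotation-invariant stable noise of index $1+\kappa<2$ on $[-1,1]^d$, the bound of \cite{VYB22} is of order at least $d\,T^{-\beta}$, whereas we will see that the true rate is $d^{1/2+\beta}T^{-\beta}$. We therefore pose the two questions for an arbitrary domain and an arbitrary noise law.
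\begin{itemize}[leftmargin=0.4in]
\item[] Which functional of the domain and of the noise law determines the minimax rate?
\item[] Is there one algorithmic principle that attains this rate in every case?
\end{itemize}
We describe the noise by an \emph{envelope}: a random vector $\xi$ that dominates the stochastic gradients in each direction. The answer to the first question is
\begin{equation}\label{eq:gamma}
\Gamma_T(\S,\xi)=\inf_{\mu}\ \sup_{x\in\S}\ \frac1T\int_0^\infty\log\frac{1}{\sum_y\mu(y)\,e^{-T\varphi_b(x-y)}}\,db,
\qquad
\varphi_b(v)=\E\min\Big\{\frac{\ip{\xi}{v}^2}{b^2},1\Big\},
\end{equation}
where $\mu$ ranges over finitely supported probability measures on $\S$. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives a mirror descent method whose average regret, and hence whose optimization error, is $O(\Gamma_T)$. It also gives a high-probability bound with an optimal additive confidence term.
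\item Theorem~\ref{thm:online}, the main result, shows that every method has average regret $\Omega(\Gamma_T)$. The minimax regret is thus determined up to universal constants for every convex set, every integrable envelope and every horizon.
\item Theorem~\ref{thm:offline} shows that for a fixed objective $\Gamma_T$ can be improved by at most a logarithmic factor. Corollary~\ref{cor:power} specializes to power-law tails. It removes the logarithm for standard domains, and for all domains when the variance is finite and $T\ge d$.
\end{itemize}
These are statements about oracle complexity. Our method needs the law of $\xi$ and is not computationally efficient.

\subsection{Related work}
Oracle lower bounds for stochastic convex optimization go back to \cite{NY83,ABRW12}. For gradients bounded in a norm, mirror descent has nearly optimal regret in general geometries \cite{SST11}. Online optimization with heavy tails is studied under norm moments in \cite{ZC22,Liu26a}.

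Directional moments of order below two were treated in \cite{CTBJ22} for mean estimation. In optimization, the closest works are \cite{Liu26b,ZWZ26}, which obtain matching statistical rates in terms of a Euclidean radius and an effective dimension. They use centered moments and a separate Lipschitz constant, while we follow \cite{VYB22} in bounding the uncentered gradient. For general sets, the results we know concern estimation from independent samples with finite variance \cite{BJL15,LM19,BM25}. In particular, Bartl and Mendelson \cite{BM25} combine generic chaining with scalar robust estimators and obtain a Gaussian-width bound under an $L_4$--$L_2$ condition. We know of no earlier matching bounds that hold for every set and every law.

We borrow several tools. Chaining appears in online learning in \cite{CGGG17,BDR21}, and multiscale entropy regularizers appear in \cite{BCL18,AA20}. Truncation along a chain is a device of empirical process theory \cite{Oss87,Tal21}. The distances $\varphi_b$ are those of Talagrand's theory of infinitely divisible processes, which Bednorz and Martynek \cite{BeM22} completed using the Bernoulli theorem \cite{BL14}. That theory describes the supremum of the empirical process, which can be polynomially larger than the minimax rate, and we do not rely on it.

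The integrand of \eqref{eq:gamma} has the form of the mutual information bounds of Haussler and Opper \cite{HO97}. Our hard oracle is a localization scheme in the sense of Chen and Eldan \cite{CE22}, and we use their principle that entropic stability conserves entropy. Lemma~\ref{lem:area} is a fixed-marginal form of the majorizing measure theorem, a viewpoint developed by J.~Liu \cite{Liu25}. Its short proof follows Zadik's area argument \cite{Zad26}; see also \cite{LZ26}.

\medskip\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} defines the oracle and records basic properties of $\Gamma_T$. Section~\ref{sec:upper} presents the algorithm, Section~\ref{sec:lower} the lower bounds and examples, and Section~\ref{sec:disc} the questions that remain. The proofs are in the appendices.

\section{Noise Envelopes: Preliminaries}\label{sec:prelim}

Write $\theta(t)=\min\{t^2,1\}$, so that $\varphi_b(v)=\E\,\theta(\ip{\xi}{v}/b)$. Let $\chi(t)$ be the projection of $t$ onto $[-1,1]$. The letters $c,C$ denote positive universal constants, and $\asymp_\kappa$ denotes equality up to factors that depend only on $\kappa$. Fix a random vector $\xi$ in $\R^d$ with $\E\|\xi\|_2<\infty$.

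In round $t=1,\dots,T$, a method chooses $x_t\in\S$ using $g_1,\dots,g_{t-1}$ and its own randomness, and then observes $g_t$. The convex loss $f_t$ and the query $x_t$ are $\F_{t-1}$-measurable, and $g_t$ is $\F_t$-measurable. In particular, $f_t$ may depend on earlier oracle noise.

\begin{assumption}[Oracle with envelope $\xi$]\label{as:oracle}
For every $t$, the following hold.
\begin{enumerate}
\item \textbf{\emph{Unbiasedness:}} $\E[g_t\mid\F_{t-1}]\in\partial f_t(x_t)$.
\item \textbf{\emph{Directional domination:}} $\E[\theta(\ip{g_t}{v})\mid\F_{t-1}]\le2\,\E\,\theta(\ip{\xi}{v})$ for all $v\in\R^d$.
\end{enumerate}
\end{assumption}

Domination holds whenever the conditional tails of each $|\ip{g_t}{v}|$ are at most twice those of $|\ip{\xi}{v}|$. For example, it holds for linear prediction with a $1$-Lipschitz convex loss and covariates distributed as $\xi$.

The \emph{minimax regret} is
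\[
\Reg_T=\inf_{\text{method}}\ \sup_{\text{losses, oracle}}\ \sup_{x^\star\in\S}\ \E\Big[\frac1T\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big)\Big].
\]
The \emph{minimax error} $\epsilon_T^*$ is defined in the same way, with $f_t\equiv f$ and the criterion $\E f(\hat x)-\min_\S f$, where $\hat x\in\S$ is the output. Averaging the iterates shows that $\epsilon_T^*\le\Reg_T$.

\begin{remark}
The oracle of \cite{VYB22} also returns an unbiased function value, with no moment bound. Such a value can be made zero outside an event of arbitrarily small probability, so it does not affect our lower bounds.
\end{remark}

\noindent\textbf{Power-law tails.}
Let $\kappa\in(0,1]$, $p=1+\kappa$ and $\beta=\kappa/(1+\kappa)$. Let $\|\cdot\|$ be a norm on $\R^d$ that embeds isometrically in $L_p$. Examples are the Euclidean norms and the $\ell_s$ norms with $p\le s\le2$. Our running example is the condition that, for all $v$ and all $s>0$,
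\begin{equation}\label{eq:PL}\tag{PL}
\P\big(|\ip{g_t}{v}|>s\|v\|\ \big|\ \F_{t-1}\big)\le s^{-p}\quad(\kappa<1),
\qquad
\E[\ip{g_t}{v}^2\mid\F_{t-1}]\le\|v\|^2\quad(\kappa=1).
\end{equation}
It follows from the directional moment bound $\E[|\ip{g_t}{v}|^{p}\mid\F_{t-1}]\le\|v\|^{p}$. Its envelope is a symmetric $p$-stable vector, and every such vector of full dimension corresponds to one of these norms.

\begin{definition}
For finitely supported probability measures $\mu,\pi$ on $\S$, let
\[
\Phi_b^\mu(x)=-\frac1T\log\sum_y\mu(y)e^{-T\varphi_b(x-y)},
\qquad
F_b(\pi)=\sum_x\pi(x)\,\Phi_b^\pi(x).
\]
For $u>0$, define a seminorm and the corresponding diameter by
\[
|v|_u=\sup\big\{\E[\psi(\xi)\ip{\xi}{v}]:\ |\psi|\le1,\ \E\psi(\xi)^2\le u\big\},
\qquad
\omega(u)=\max_{x,y\in\S}|x-y|_u .
\]
\end{definition}

The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
\Phi_b^\mu(x)=\min_Q\Big\{\E_{Y\sim Q}\,\varphi_b(x-Y)+\frac1T\kl(Q\|\mu)\Big\}.
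\end{equation}
Thus $\Phi_b^\mu(x)$ is the cost of describing $x$ as seen through gradients clipped at level $b$, and $\Gamma_T$ integrates this cost over all clipping levels. By \eqref{eq:gibbs}, $\Phi_b^\mu(x)$ is nonincreasing in $b$ and is at most $\E_{Y\sim\mu}\varphi_b(x-Y)\le1$.

\begin{proposition}\label{prop:basic}
Let $X\sim\pi$, and let $I$ denote mutual information.
\begin{enumerate}[label=(\roman*)]
\item $F_b(\pi)\le4\,\E\varphi_b(X-Y)+2I(X;Y)/T$ for every random vector $Y$.
\item Suppose that $Y$ has law $P_x$ given $X=x$, and that $\kl(P_x\|P_y)\le AT\varphi_b(x-y)$ for all $x,y$, with $A\ge1$. Then $I(X;Y)\le AT\,F_b(\pi)$.
\item $\Gamma_T\le2\sup_\pi\int_0^\infty F_b(\pi)\,db$.
\item If $B>0$ and $B\ge|v|_u/u$, then $\varphi_B(v)\le u$ and $\int_B^\infty\varphi_b(v)\,db\le2|v|_u$.
\end{enumerate}
\end{proposition}

\section{Convergence of Mirror Descent on Chains}\label{sec:upper}

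The method takes as input a measure $\mu$, an anchor $y_0\in\S$, a finite net $\X\subset\S$, and clipping levels $b_j=2^{-j}B$ for $0\le j\le J$. A \emph{chain} is a sequence $\mathbf y=(y_1,\dots,y_J)$ with $y_1,\dots,y_{J-1}$ in the support of $\mu$ and $y_J\in\X$. The method maintains a distribution $P$ on chains. We write $P[a]$ for the mean of a function $a$ under $P$, and $P^{(j)}$ for the law of the first $j$ points.

\medskip\noindent\textbf{The mirror map.} With $M=\mu^{\otimes(J-1)}\otimes\mathrm{Unif}(\X)$, the potential is
\[
\Psi(P)=\sum_{j=1}^Jb_j\,\kl\big(P^{(j)}\,\|\,M^{(j)}\big).
\]

\noindent\textbf{The losses.} The gradient is clipped one link at a time. Put $a_{t,0}=0$ and
\[
a_{t,j}=a_{t,j-1}+b_j\,\chi\Big(\frac{\ip{g_t}{y_j-y_0}-a_{t,j-1}}{b_j}\Big),
\qquad a_t(\mathbf y)=a_{t,J}.
\]
Each chain also pays a deterministic penalty, which covers the bias and the variance of its clipped loss:
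\[
\Lambda(\mathbf y)=\sum_{j=1}^Jb_j\varphi_{b_j}(y_J-y_j)+\int_B^\infty\varphi_b(y_J-y_0)\,db .
\]
The iterates are
\begin{equation}\label{eq:CMD}\tag{CMD}
P_t=\argmin_P\Big\{P\Big[\sum_{s<t}a_s+270\,t\,\Lambda\Big]+\Psi(P)\Big\},
\qquad x_t=P_t[y_J].
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:oracle} hold, and put $v_t=\E[g_t\mid\F_{t-1}]$. For each $\eta>0$, the inputs of \eqref{eq:CMD} can be chosen, depending only on $(\S,\xi,T,\eta)$, so that every $x^\star\in\S$ satisfies
\[
\E\Big[\frac1T\sum_{t=1}^T\ip{v_t}{x_t-x^\star}\Big]\le C\,\Gamma_T+\eta .
\]
Given also $\delta\in(0,1)$, they can be chosen so that for every $x^\star\in\S$, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\ip{v_t}{x_t-x^\star}\le C\,\Gamma_T+C\,\omega\Big(\frac{\log(1/\delta)}T\Big)+\eta .
\]
In particular, $\epsilon_T^*\le\Reg_T\le C\,\Gamma_T$.
\end{theorem}

\subsection{Sums of gradients do not suffice}

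Under norm moments, a suitable mirror map makes clipping unnecessary \cite{VYB22}. Under directional tails, adding the gradients already destroys information. Call a method \emph{sum-based} if each iterate is a function of one sum $\sum_s\eta_sg_s$ with deterministic weights $\eta_s\ge0$, and the output is a fixed convex combination of the iterates. This covers dual averaging with any mirror map and any deterministic step sizes. It does not cover variants that project between steps.

\begin{proposition}\label{prop:sum}
Let $\kappa<1$, $\S=[-1,1]^d$ and $T^\beta\ge\sqrt d$. Under \eqref{eq:PL} with the $\ell_2$ norm, every sum-based method has worst-case error at least $c_\kappa\,d\,T^{-\beta}$.
\end{proposition}

By Corollary~\ref{cor:power} below, this exceeds the minimax error by the factor $d^{1/2-\beta}$.

\section{Information-theoretic Lower Bounds}\label{sec:lower}

The oracles in the next two theorems all return $g_t=\pm\xi_t$, where the $\xi_t$ are independent copies of $\xi$. Hence every $|\ip{g_t}{v}|$ has exactly the law of $|\ip{\xi}{v}|$.

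\begin{theorem}\label{thm:online}
For every compact convex $\S$, every integrable $\xi$ and every $T\ge1$, we have $\Reg_T\ge c\,\Gamma_T$, even for linear losses. Consequently,
\[
c\,\Gamma_T(\S,\xi)\le\Reg_T\le C\,\Gamma_T(\S,\xi).
\]
Moreover, $c\,\Gamma_T\le\E\sup_{x\in\S}\ip{T^{-1}\sum_t\sigma_t\xi_t}{x}$, where the $\sigma_t$ are independent fair signs.
\end{theorem}

A packing argument captures one clipping level $b$, while $\Gamma_T$ adds all of them. The obstacle to superposing hard instances is that the signal at a fine level may reveal the answer at the coarse levels. We overcome it by recomputing the signal in each round from the current posterior law of the hidden solution. The signal is chosen to be both bounded and sub-Gaussian under that law. One round then discloses at most a fraction $1/(2T)$ of the remaining information about \emph{any} noisy view of the solution, so all levels stay hard for all $T$ rounds.

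\begin{remark}
Theorem~\ref{thm:upper} uses the convexity of $\S$ only to make $x_t$ feasible, and the left side of its first bound is affine in $x^\star$. Running \eqref{eq:CMD} with chains in a compact set $A$ and applying Theorem~\ref{thm:online} therefore gives $\Gamma_T(\mathrm{conv}A,\xi)\le C\,\Gamma_T(A,\xi)$. To bound the rate from above, it is enough to consider the extreme points.
\end{remark}

The losses in Theorem~\ref{thm:online} change with time. For a fixed objective we lose a logarithm in general.

\begin{theorem}\label{thm:offline}
For every compact convex $\S$, every integrable $\xi$ and every $T\ge1$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\epsilon_T^*\ge\frac1{80}\sup_{\pi}\sup_{b>0}b\,F_b(\pi)$.
\item $\epsilon_T^*\ge\omega(1/T)/42$. Moreover, for $\delta\le1/8$ and every method, there is a linear objective on which the error is at least $\frac18\omega(\log(1/\delta)/T)$ with probability greater than $\delta$.
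\item $\epsilon_T^*\ge c\,\Gamma_T/\log(e\min\{d,T\})$.
\end{enumerate}
\end{theorem}

We now specialize to power-law tails. Let $\mathbb B(x,t)$ be the ball of the norm in \eqref{eq:PL}. Let $e_n$ be the least radius at which $2^n$ such balls centered in $\S$ cover $\S$.

\begin{corollary}\label{cor:power}
Over the oracles that satisfy \eqref{eq:PL}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\Reg_T\asymp_\kappa T^{-\beta}\,\inf_\mu\sup_{x\in\S}\int_0^\infty\min\Big\{T,\ \log\frac1{\mu(\mathbb B(x,t))}\Big\}^{\beta}dt$.
\item $\displaystyle c_\kappa\max_{1\le n\le T}\Big(\frac nT\Big)^\beta e_n\le\epsilon_T^*\le\Reg_T\le C_\kappa\sum_{k\ge0:\,2^k\le T}\Big(\frac{2^k}T\Big)^\beta e_{2^k}$.

For the $\ell_2$ norm, this also holds under the directional moment bound.
\item For $\kappa=1$, the $\ell_2$ norm and $T\ge d$, we have $\epsilon_T^*\asymp\Reg_T\asymp w(\S)/\sqrt T$. Here $w(\S)=\E\sup_{x\in\S}\ip Gx$ with $G$ standard Gaussian.
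\end{enumerate}
\end{corollary}

Without the truncation at $T$, the functional in (i) is the majorizing-measure form of $\gamma_{1/\beta}(\S)$. For $\kappa<1$, the Euclidean norm and $T$ at least the ambient dimension, the two sides of (ii) match in the following cases.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\S$ & $\ell_1$ ball, $d\ge2$ & $\ell_2$ ball & $[-1,1]^d$ & nuclear ball in $\R^{m\times m}$\\
\midrule
$\epsilon_T^*$ and $\Reg_T$ & $(\log d/T)^\beta$ & $(d/T)^\beta$ & $\sqrt d\,(d/T)^\beta$ & $(m/T)^\beta$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

One functional describes convex optimization under directional tail bounds, for every domain and every envelope. Three questions remain.
\begin{enumerate}[leftmargin=0.3in]
\item For a fixed objective, we have not determined whether the logarithm in Theorem~\ref{thm:offline}(iii) can be removed. Our hard oracle adapts its mean to past noise, which a fixed function cannot do.
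\item A norm-moment class as in \cite{VYB22} contains many envelopes and lets the oracle move among them. Theorem~\ref{thm:upper} need not be sharp for such a class, and a theory covering both models would be valuable.
\item It is open for which domains the rate $\Gamma_T$ can be attained in polynomial time, or without knowledge of the envelope.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{ABRW12} A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inform. Theory}, 2012.
\bibitem{AA20} A. Asadi, E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. \emph{JMLR}, 2020.
\bibitem{BM25} D. Bartl, S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116.
\bibitem{BL14} W. Bednorz, R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.}, 2014.
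\bibitem{BeM22} W. Bednorz, R. Martynek. The suprema of infinitely divisible processes. \emph{Ann. Probab.}, 2022.
\bibitem{BDR21} A. Block, Y. Dagan, A. Rakhlin. Majorizing measures, sequential complexities, and online learning. \emph{COLT}, 2021.
\bibitem{BJL15} C. Brownlees, E. Joly, G. Lugosi. Empirical risk minimization for heavy-tailed losses. \emph{Ann. Statist.}, 2015.
\bibitem{BCL18} S. Bubeck, M. Cohen, J. Lee, Y. T. Lee, A. Madry. $k$-server via multiscale entropic regularization. \emph{STOC}, 2018.
\bibitem{CGGG17} N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem{CE22} Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem{CTBJ22} Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett, M. Jordan. Optimal mean estimation without a variance. \emph{COLT}, 2022.
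\bibitem{GSV05} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{HO97} D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 1997.
\bibitem{Liu25} J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
\bibitem{LZ26} J. Liu, I. Zadik. A Bayesian proof of the Bernoulli theorem. Preprint, 2026 (cited from memory).
\bibitem{Liu26a} Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. \emph{ALT}, 2026.
\bibitem{Liu26b} Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. \emph{ICLR}, 2026.
\bibitem{LM19} G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 2019.
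\bibitem{NY83} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Oss87} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 1987.
\bibitem{ST94} G. Samorodnitsky, M. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem{SSG19} U. \c{S}im\c{s}ekli, L. Sagun, M. G\"urb\"uzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. \emph{ICML}, 2019.
\bibitem{SST11} N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
\bibitem{Tal21} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer, 2021.
\bibitem{VYB22} N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev, M. A. Erdogdu. Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. \emph{COLT}, 2022.
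\bibitem{Zad26} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026 (cited from memory).
\bibitem{ZWZ26} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.
\bibitem{ZC22} J. Zhang, A. Cutkosky. Parameter-free regret in high probability with heavy tails. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

We use the following elementary facts throughout:
\begin{equation}\label{eq:theta}
\theta(s+t)\le2\theta(s)+2\theta(t),\qquad
\int_0^\infty\theta(t/b)\,db=2|t|,\qquad
\int_B^\infty\theta(t/b)\,db=\begin{cases}t^2/B,&|t|\le B,\\2|t|-B,&|t|>B.\end{cases}
\end{equation}
For two random signs with means $h$ and $h'$, comparison with the $\chi^2$ divergence and with total variation gives
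\begin{equation}\label{eq:signs}
\kl\le\frac{(h-h')^2}{1-h'^2},
\qquad
\text{Hellinger affinity}\le1-\frac{(h-h')^2}8 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
By \eqref{eq:gibbs} and \eqref{eq:theta},
\begin{equation}\label{eq:triangle}
\Phi_b^\pi(x)\le2\Phi_b^\pi(y)+2\varphi_b(x-y).
\end{equation}

(i) In \eqref{eq:gibbs} at the point $Y$, take for $Q$ the law of $X$ given $Y$. This yields $\E\Phi_b^\pi(Y)\le\E\varphi_b(X-Y)+I(X;Y)/T$. Now apply \eqref{eq:triangle}. Linearity in $\xi$ was not used. Hence (i) also holds when $Y$ is a random \emph{function} of the noise, with $\varphi_b(x-y)=\E\,\theta((\ip\xi x-y(\xi))/b)$ for a function $y$.

(ii) For any $Q$, compare the joint laws $Q(y)P_x(\cdot)$ and $\pi(y)P_y(\cdot)$. Data processing gives
\[
\kl\Big(P_x\,\Big\|\sum_y\pi(y)P_y\Big)\le\kl(Q\|\pi)+\E_{y\sim Q}\,\kl(P_x\|P_y).
\]
Take the minimizer of \eqref{eq:gibbs} and average over $x$.

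(iii) Let $\X$ be a finite $\eta$-net of $\S$ in the seminorm $\E|\ip\xi\cdot|$. For $\pi$ on $\X$, put $H^\pi(x)=\int_0^\infty\Phi_b^\pi(x)\,db$. This is continuous in $\pi$ by dominated convergence. Kakutani's fixed point theorem therefore gives a $\pi$ supported on the maximizers of $H^\pi$ over $\X$. For this $\pi$ we have $\max_\X H^\pi=\int_0^\infty F_b(\pi)\,db$. By \eqref{eq:triangle} and \eqref{eq:theta}, $\sup_\S H^\pi\le2\max_\X H^\pi+4\eta$. Let $\eta\to0$.

(iv) Let $Z=\ip\xi v$ and $\alpha=\varphi_B(v)$. If $\alpha>u$, then $\psi=\sqrt{u/\alpha}\,\chi(Z/B)$ is admissible, and $|v|_u\ge B\sqrt{u\alpha}>Bu$, a contradiction. So $\alpha\le u$, and $\chi(Z/B)$ is itself admissible. Finally, \eqref{eq:theta} gives $\int_B^\infty\theta(Z/b)\,db\le2Z\chi(Z/B)$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

For a chain $\mathbf y$, put
\[
\ell_{t,j}=a_{t,j}-a_{t,j-1},\qquad
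q_t=\sum_{j=1}^J\ell_{t,j}^2/b_j,\qquad
z_t=\ip{g_t}{y_J-y_0}.
\]
The link $\ell_{t,j}$ depends on the chain only through $y_1,\dots,y_j$, and $|\ell_{t,j}|\le b_j$. Hence $|a_t|\le B$ and $q_t\le B$. By Cauchy--Schwarz, $a_t^2\le Bq_t$.

\begin{lemma}\label{lem:clip}
Every chain satisfies $\E\big[|z_t-a_t|+q_t\ \big|\ \F_{t-1}\big]\le90\Lambda$.
\end{lemma}

\begin{proof}
Drop the index $t$ and let $r_j=\ip g{y_J-y_j}$, so that $r_0=z$ and $r_J=0$. Put
\[
\Delta_0=\int_B^\infty\theta(r_0/b)\,db,\qquad\Delta_j=b_j\theta(r_j/b_j)\quad(j\ge1).
\]
By Assumption~\ref{as:oracle}, it suffices to show that $|z-a|+q\le45\sum_j\Delta_j$.

Let $\tau$ be the first $j\ge0$ with $|r_j|>b_j/3$, and let $\tau=\infty$ if there is none. For $1\le j<\tau$ we have $|r_{j-1}-r_j|\le b_j$. By induction no clipping occurs at these steps, so $a_j=z-r_j$ and
\[
\ell_j^2/b_j\le2\Delta_j+4\Delta_{j-1}.
\]
These links contribute at most $6\sum_{j<\tau}\Delta_j$ to $q$. There are three cases.
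\begin{itemize}
\item If $\tau=\infty$, then $a=z$ and we are done.
\item If $1\le\tau<\infty$, the remaining links contribute at most $2b_\tau$ to $q$. Also $|z-a|\le|r_{\tau-1}|+2b_\tau\le3b_\tau$. Their total is at most $5b_\tau\le45\Delta_\tau$.
\item If $\tau=0$, then $|z-a|+q\le|z|+2B\le7|z|\le21\Delta_0$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{1. A pathwise inequality.}
Define
\[
V(L)=\min_P\{P[L]+\Psi(P)\},\qquad
L_t=\sum_{s\le t}(a_s+270\Lambda),\qquad
L_t'=L_{t-1}+270\Lambda .
\]
Since $P_t$ attains $V(L_t')$, we have $V(L_t')\ge V(L_{t-1})+270P_t[\Lambda]$.

The last entropy term of $\Psi$ forces $P_t$ to have full support. The first-order optimality condition then gives, for every $P$,
\[
P[L_t']+\Psi(P)=V(L_t')+\sum_jb_j\kl\big(P^{(j)}\|P_t^{(j)}\big).
\]
Add $P[a_t]=\sum_jP[\ell_{t,j}]$, and minimize each summand separately over $P^{(j)}$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
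\[
V(L_t)-V(L_t')\ge-\sum_jb_j\log P_t\big[e^{-\ell_{t,j}/b_j}\big]\ge P_t[a_t-q_t].
\]
Fix a distribution $Q$ on chains, and let $N_t=P_t[a_t-q_t]-Q[a_t]$. Sum over $t$, and use $V(0)=0$ and $V(L_T)\le Q[L_T]+\Psi(Q)$. This gives
\begin{equation}\label{eq:path}
\sum_tN_t\le\Psi(Q)+270\sum_t(Q-P_t)[\Lambda].
\end{equation}

\noindent\textbf{2. Bias and fluctuations.}
Let $x=Q[y_J]$, and write $\E_{t-1}$ for expectation given $\F_{t-1}$. Lemma~\ref{lem:clip} gives
\[
\E_{t-1}N_t\ge\ip{v_t}{x_t-x}-90(P_t+Q)[\Lambda].
\]
Moreover, $|N_t|\le3B$ and $N_t^2\le6B(P_t+Q)[q_t]$. With $\lambda=1/(3B)$, it follows that
\[
\log\E_{t-1}e^{-\lambda N_t}\le-\lambda\E_{t-1}N_t+\lambda^2\E_{t-1}N_t^2
\le-\lambda\big(\ip{v_t}{x_t-x}-270(P_t+Q)[\Lambda]\big).
\]
Apply Markov's inequality to the resulting supermartingale, and combine with \eqref{eq:path}. The terms $P_t[\Lambda]$ cancel, and with probability at least $1-\delta$,
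\begin{equation}\label{eq:hp}
\sum_t\ip{v_t}{x_t-x}\le\Psi(Q)+540\,T\,Q[\Lambda]+3B\log(1/\delta).
\end{equation}
Taking expectations in \eqref{eq:path} instead gives the same bound in expectation, without the last term.

\medskip\noindent\textbf{3. Choice of the inputs.}
Let $\X$ be an $\eta'$-net of $\S$ in the seminorm $\E|\ip\xi\cdot|$, and let $x\in\X$ be nearest to $x^\star$. Assumption~\ref{as:oracle} and \eqref{eq:theta} give $|\ip{v_t}{x-x^\star}|\le2\eta'$.

Take $Q=Q_1\otimes\dots\otimes Q_{J-1}\otimes\delta_x$, where $Q_j$ attains \eqref{eq:gibbs} for $\Phi_{b_j}^\mu(x)$. Then
\[
\Psi(Q)\le2\sum_{j<J}b_j\kl(Q_j\|\mu)+b_J\log|\X|.
\]
Monotonicity in $b$ gives $\sum_jb_j\Phi_{b_j}^\mu(x)\le2\int_0^\infty\Phi_b^\mu(x)\,db$. Therefore
\[
\frac{\Psi(Q)}T+540\,Q[\Lambda]\le1080\int_0^\infty\Phi_b^\mu(x)\,db+540\int_B^\infty\varphi_b(x-y_0)\,db+\frac{b_J\log|\X|}T .
\]
Choose $\mu$ nearly optimal in \eqref{eq:gamma}, and choose $\eta'$ small.

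For the bound in expectation, take $B$ large. The middle term tends to zero uniformly in $x$, because $\xi$ is integrable and $\S$ is bounded. For the bound in probability, put $u=\log(1/\delta)/T$ and take $B$ slightly above $\omega(u)/u$. By Proposition~\ref{prop:basic}(iv), the middle term and $3Bu$ then total at most $C\omega(u)$, up to an arbitrarily small error. In both cases, choose $J$ large last.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Let $m$ be uniform on $\{\pm T^{-\beta}\}^d$, so that $\|m\|_2\le1$. Let $Z_t$ be independent standard rotation-invariant $p$-stable vectors. For small $c_\kappa$, the oracle $g_t=c_\kappa(m+Z_t)$ satisfies \eqref{eq:PL} and is unbiased for $f=c_\kappa\ip m\cdot$.

After normalization, a weighted sum of gradients has the law of $m+\lambda Z_1$. Here $\lambda=\|\eta\|_p/\|\eta\|_1\ge T^{-\beta}$ by H\"older's inequality. We may write $Z_1=\sqrt A\,G$, with $G$ standard Gaussian and $A>0$ an independent variable whose law depends only on $p$ \cite{ST94}. Given $A$, the coordinates are independent Gaussian shifts with signal-to-noise ratio at most $1/\sqrt A$. Hence every iterate $x$ satisfies
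\[
\E[m_ix_i]\ge-T^{-\beta}\,\P\big(|G_1|\le1/\sqrt A\big).
\]
This probability is below $1$ and depends only on $\kappa$. Sum over $i$, and use $\min_\S\ip m\cdot=-dT^{-\beta}$. The bound passes to the output because $f$ is linear.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Auxiliary lemmas}

Throughout this subsection, $X\sim\pi$ takes finitely many values, and $x$ ranges over the support of $\pi$.

\begin{lemma}\label{lem:area}
Let $U=u(X)$ take values in a Euclidean space, and let $G$ be an independent standard Gaussian vector. Put $m(s)=\E\|U-\E[U\mid sU+G]\|^2$. Let $W$ be the supremum of $\E\ip{G'}U$ over all couplings of $X$ with a standard Gaussian vector $G'$. Then
\[
\int_0^\infty\frac{I(X;sU+G)}{s^2}\,ds=\int_0^\infty m(s)\,ds\le2W .
\]
\end{lemma}

\begin{proof}
The I-MMSE formula \cite{GSV05} states that $I(X;sU+G)=\int_0^st\,m(t)\,dt$. The equality follows by Fubini's theorem.

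For the inequality, fix a real function $\psi$ on the support of $\pi$, and put
\[
\lambda(s)=\max_x\Big\{\ip G{u(x)}-\psi(x)-\frac s2\|u(x)-U\|^2\Big\}.
\]
Let $\hat x_s$ be the first maximizer in a fixed order. Expanding the square shows that $\hat x_s$ is a function of $sU+G$, so $\E\|u(\hat x_s)-U\|^2\ge m(s)$. The function $\lambda$ is piecewise affine, with $\lambda'(s)=-\frac12\|u(\hat x_s)-U\|^2$ almost everywhere. Taking $x=X$ shows that $\lambda(s)\ge\ip GU-\psi(X)$. Integrate in $s$ and take expectations:
\[
\frac12\int_0^\infty m(s)\,ds\le\E\max_x\{\ip G{u(x)}-\psi(x)\}+\E\psi(X).
\]
By Kantorovich duality, the infimum of the right side over $\psi$ equals $W$.
\end{proof}

The next lemma supplies the signal used in one round.

\begin{lemma}\label{lem:tilt}
Suppose that the law $\nu$ of $\xi$ has finite support, and let $\xi$ be independent of $X$. There is a function $h(x,a)$ with $|h|\le1$ such that
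\begin{equation}\label{eq:stable}
\Big\|\sum_xQ(x)h(x,\cdot)\Big\|_{L_2(\nu)}^2\le\frac{\kl(Q\|\pi)}{2T}\qquad\text{for every probability measure }Q\ll\pi,
\end{equation}
and
\[
\E\big[h(X,\xi)\ip\xi X\big]\ge\frac1{40}\int_0^\infty F_b(\pi)\,db .
\]
\end{lemma}

\begin{proof}
We work in the finite-dimensional space $L_2(\pi\otimes\nu)$. Put $z(x,a)=\ip ax$. Let $\mathcal H$ be the set of functions satisfying \eqref{eq:stable}, and let $\mathcal B=\{|h|\le1\}$. Both sets are convex and compact, and both contain $0$. By the minimax theorem,
\begin{equation}\label{eq:dual}
\max_{h\in\mathcal H\cap\mathcal B}\E[hz]
=\max_{h\in\mathcal H,\,h'\in\mathcal B}\ \inf_u\ \E[(h-h')u+h'z]
=\inf_u\Big\{\max_{h\in\mathcal H}\E[hu]+\E|z-u|\Big\}.
\end{equation}
Fix $u$, and use the notation of Lemma~\ref{lem:area} with $U=u(X,\cdot)\in L_2(\nu)$.

For a coupling of $X$ with $G'$, let $k(x)=\E[G'\mid X=x]$. The Donsker--Varadhan inequality and Jensen's inequality give, for every $v\in L_2(\nu)$,
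\[
\Big\langle v,\sum_xQ(x)k(x)\Big\rangle\le\kl(Q\|\pi)+\log\E e^{\ip v{k(X)}}\le\kl(Q\|\pi)+\frac{\|v\|^2}2 .
\]
Optimizing over $v$ shows that $k/(2\sqrt T)\in\mathcal H$. Therefore $\max_{\mathcal H}\E[hu]\ge W/(2\sqrt T)$.

Next, set $s=\sqrt T/b$ and apply Proposition~\ref{prop:basic}(i) to the random function $Y=\E[U\mid sU+G]$. Splitting $z-Y=(z-u)+(U-Y)$ gives
\[
F_b(\pi)\le8\,\E\,\theta\Big(\frac{z-u}b\Big)+\frac{8m(s)}{b^2}+\frac{2I(X;sU+G)}T .
\]
Integrate over $b$, using \eqref{eq:theta} and Lemma~\ref{lem:area}:
\[
\int_0^\infty F_b(\pi)\,db\le16\,\E|z-u|+\frac{20W}{\sqrt T}\le40\Big(\E|z-u|+\max_{h\in\mathcal H}\E[hu]\Big).
\]
Since $u$ was arbitrary, \eqref{eq:dual} completes the proof.
\end{proof}

The last lemma expresses $F_b$ as a mutual information, through a channel that does not depend on the prior.

\begin{lemma}\label{lem:probe}
For each $b>0$ there is a channel $x\mapsto Y_b$ such that, for every finitely supported $\pi$,
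\[
T\,F_b(\pi)\le I(X;Y_b)\le30\,T\,F_b(\pi).
\]
\end{lemma}

\begin{proof}
The output consists of $90T$ independent copies of $(\xi,\zeta,\alpha,\sigma)$. Here $\xi$, $\zeta\sim N(0,1)$ and a uniform angle $\alpha$ are independent. Given them, $\sigma$ is a sign with mean $h_x=\frac12\cos(\zeta\ip\xi x/b+\alpha)$. A direct computation gives
\[
\E(h_x-h_y)^2=\frac14\E\Big[1-e^{-\ip\xi{x-y}^2/(2b^2)}\Big]\in\Big[\frac{\varphi_b(x-y)}{11},\ \frac{\varphi_b(x-y)}4\Big].
\]
By \eqref{eq:signs}, the output laws satisfy $\kl(P_x\|P_y)\le30T\varphi_b(x-y)$, and their Hellinger affinity is at most $e^{-T\varphi_b(x-y)}$. The upper bound now follows from Proposition~\ref{prop:basic}(ii).

For the lower bound we argue as in \cite{HO97}. Let $p_x$ be the density of $P_x$. The quantity
\[
I(X;Y_b)+\E\log\sum_y\pi(y)\sqrt{p_y(Y_b)/p_X(Y_b)}
\]
is the expected divergence from the posterior to the law proportional to $\pi(y)\sqrt{p_y(Y_b)}$, so it is nonnegative. Jensen's inequality, applied given $X$, bounds its second term by
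\[
\E\log\sum_y\pi(y)e^{-T\varphi_b(X-y)}=-TF_b(\pi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

Fix $\pi$, and assume at first that $\xi$ takes finitely many values.

\medskip\noindent\textbf{1. The oracle.}
Draw $X\sim\pi$ and let $\xi_1,\dots,\xi_T$ be independent copies of $\xi$. Write $\D_t=(\xi_s,\sigma_s)_{s\le t}$, with the signs defined recursively as follows. Let $\pi_{t-1}$ be the law of $X$ given $\D_{t-1}$, and let $h_t$ be the function that Lemma~\ref{lem:tilt} provides for $\pi_{t-1}$. Draw the sign $\sigma_t$ with conditional mean $h_t(X,\xi_t)$, and set
\[
g_t=-\sigma_t\xi_t,\qquad f_t(x)=\big\langle\E[g_t\mid X,\D_{t-1}],\,x\big\rangle .
\]
For each fixed value of $X$, these losses and this oracle satisfy Assumption~\ref{as:oracle}.

\medskip\noindent\textbf{2. The method sees pure noise.}
Taking $Q=\pi_{t-1}$ in \eqref{eq:stable} shows that $h_t(\cdot,a)$ has mean zero under $\pi_{t-1}$ for every $a$. Once $X$ is averaged out, $\sigma_t$ is therefore a fair sign independent of $(\D_{t-1},\xi_t)$. Hence $\E\ip{g_t}{x_t}=0$ for every method, and
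\begin{equation}\label{eq:gain}
\E\big[f_t(x_t)-f_t(X)\big]=\E\ip{\sigma_t\xi_t}X=\E\big[h_t(X,\xi_t)\ip{\xi_t}X\big]\ge\frac1{40}\int_0^\infty\E F_b(\pi_{t-1})\,db .
\end{equation}

\noindent\textbf{3. Information is conserved at every level.}
Fix $b$. Generate $Y_b$ from $X$ through the channel of Lemma~\ref{lem:probe}, independently of $\D_T$ given $X$. This variable appears only in the analysis. Put $J_t=I(X;Y_b\mid\D_t)$. By the chain rule and conditional independence,
\[
J_{t-1}-J_t=I(\xi_t,\sigma_t;Y_b\mid\D_{t-1}).
\]
Let $Q$ be the law of $X$ given $(\D_{t-1},Y_b)$. Given these variables, $\xi_t$ has law $\nu$, and given also $\xi_t$, the sign $\sigma_t$ has mean $\sum_xQ(x)h_t(x,\xi_t)$. Without the conditioning on $Y_b$, the sign is fair. So \eqref{eq:signs} and \eqref{eq:stable} give
\[
J_{t-1}-J_t\le\E\Big\|\sum_xQ(x)h_t(x,\cdot)\Big\|_{L_2(\nu)}^2\le\frac{\E\,\kl(Q\|\pi_{t-1})}{2T}=\frac{J_{t-1}}{2T}.
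\]
Thus $J_t\ge(1-\frac1{2T})^TJ_0\ge J_0/2$ for all $t\le T$. Applying Lemma~\ref{lem:probe} to $\pi_t$ and to $\pi$, we obtain
\[
\E F_b(\pi_t)\ge\frac{J_t}{30T}\ge\frac{J_0}{60T}\ge\frac{F_b(\pi)}{60}.
\]

\noindent\textbf{4. Conclusion.}
By \eqref{eq:gain}, the expected average regret against $X$ equals
\begin{equation}\label{eq:final}
\E\Big\langle\frac1T\sum_t\sigma_t\xi_t,\ X\Big\rangle\ \ge\ \frac1{2400}\int_0^\infty F_b(\pi)\,db .
\end{equation}
For each method, some fixed value $x^\star$ of $X$ gives at least this regret.

For a general $\xi$, let $\bar\xi$ be its conditional expectation given a finite partition of $\R^d$, chosen so that $\E\|\xi-\bar\xi\|_2\le\eta$. Construct the signs from the variables $\bar\xi_t$, but return $g_t=-\sigma_t\xi_t$. The signs remain fair given the full history and $\xi_t$, and replacing $\bar\xi_t$ by $\xi_t$ does not change $\E\ip{\sigma_t\bar\xi_t}X$. So \eqref{eq:final} holds with the functional $\bar F_b$ of $\bar\xi$. By \eqref{eq:gibbs} and \eqref{eq:theta},
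\[
\int_0^\infty F_b(\pi)\,db\le2\int_0^\infty\bar F_b(\pi)\,db+4\eta\diam_2(\S).
\]
Let $\eta\to0$ and apply Proposition~\ref{prop:basic}(iii). This proves $\Reg_T\ge\Gamma_T/9600$. The last assertion of the theorem follows because the left side of \eqref{eq:final} is at most the expected supremum over $\S$.\qed

\subsection{Proof of Theorem~\ref{thm:offline}}

(i) Fix a method with worst-case error $\epsilon$, a prior $\pi$ and a level $b$. Let $H(t)=\int_0^t\chi$ be the Huber function, so that $H\ge\theta/2$. For $x\in\S$, define
\[
f_x(y)=\frac b5\,\E H\big(\ip\xi{y-x}/b\big).
\]
This function is convex, vanishes at $x$, and satisfies $f_x(y)\ge b\,\varphi_b(y-x)/10$. At a query $y$, return $\sigma\xi$, where the sign $\sigma$ has mean $\frac15\chi(\ip\xi{y-x}/b)$ given $\xi$. This oracle satisfies Assumption~\ref{as:oracle}.

We have $(\chi(s)-\chi(t))^2\le16\,\theta((s-t)/4)$. By \eqref{eq:signs}, at every query the divergence between the answers for $x$ and $x'$ is at most $\varphi_{4b}(x-x')$. Let $X\sim\pi$. The chain rule, Proposition~\ref{prop:basic}(ii) and data processing give $I(X;\hat x)\le TF_{4b}(\pi)$. Proposition~\ref{prop:basic}(i) then yields
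\[
bF_b(\pi)\le40\epsilon+\tfrac12\cdot4b\,F_{4b}(\pi).
\]
The supremum of $bF_b(\pi)$ over $b$ is at most $\int_0^\infty F_b(\pi)\,db<\infty$. Taking this supremum on both sides proves (i).

(ii) Choose $x,y\in\S$ and $\psi$ that attain $\omega(u)$, and put $m=\frac14\E[\psi(\xi)\xi]$. Consider the objectives $\pm\ip m\cdot$, with oracles that return $\sigma\xi$, where $\sigma$ has mean $\pm\psi(\xi)/4$. At any point of $\S$, the two errors add up to at least $\omega(u)/4$. By \eqref{eq:signs}, the divergence between the two transcripts is at most $4Tu/15$.

The Bretagnolle--Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\kl(P\|P')}$. For one of the two objectives, the error is therefore at least $\omega(u)/8$ with probability at least $\frac14e^{-4Tu/15}$. Take $u=1/T$ for the first claim and $u=\log(1/\delta)/T$ for the second.

(iii) Fix $\pi$ and any $E>80\epsilon_T^*$. By (i) and (ii), $F_b(\pi)\le\min\{1,E/b\}$ and $\omega(1/T)\le E$. Proposition~\ref{prop:basic}(iv) gives $\int_{TE}^\infty F_b(\pi)\,db\le2E$. Hence
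\[
\int_0^\infty F_b(\pi)\,db\le E\,(3+\log T).
\]
For the bound in terms of $d$, let $b\le TE$. In the seminorm $|\cdot|_{1/T}$, the set $\S$ has a $(b/T)$-net of size at most $(3TE/b)^d$. Let $Y$ be the net point nearest to $X$. Parts (i) and (iv) of Proposition~\ref{prop:basic} give
\[
F_b(\pi)\le\frac{4+2d\log(3TE/b)}T .
\]
Use this bound on $(0,TE/d]$ and the bound $E/b$ on $[TE/d,TE]$. The whole integral is then at most $CE\log(ed)$. Proposition~\ref{prop:basic}(iii) completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:power}}

Since the norm embeds in $L_p$, there is a symmetric $p$-stable vector $\xi$ such that $\ip\xi v$ has the law of $\|v\|Z$, with $Z$ standard $p$-stable \cite{ST94}. The tail of $Z$ is of order $s^{-p}$ for $p<2$, and $Z$ is Gaussian for $p=2$. In both cases, for $u\le1$,
\begin{equation}\label{eq:stablephi}
c_1\min\{1,(\|v\|/b)^p\}\le\varphi_b(v)\le C_1(\|v\|/b)^p,
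\qquad
|v|_u\asymp_\kappa u^\beta\|v\|,
\end{equation}
where $c_1\le1$ and $C_1$ depend only on $\kappa$.

Condition \eqref{eq:PL} implies $\E[\theta(\ip{g_t}v)\mid\F_{t-1}]\le\min\{1,C_\kappa\|v\|^p\}$. It therefore implies domination by a large multiple of $\xi$. Conversely, random signs times a small multiple of $\xi$ satisfy \eqref{eq:PL}. Since $\Gamma_T$ and $\omega$ are homogeneous in $\xi$, Theorems~\ref{thm:upper}--\ref{thm:offline} apply to the class \eqref{eq:PL}, with constants that depend on $\kappa$.

(i) Fix $\mu$ and $x$. Define
\[
k(t)=\min\Big\{1,\frac1T\log\frac1{\mu(\mathbb B(x,t))}\Big\},
\qquad
\tau(s)=\big|\{t>0:k(t)>s\}\big| .
\]
Fubini's theorem gives $\beta\int_0^1\tau(s)s^{-1/p}\,ds=\int_0^\infty k(t)^\beta\,dt$. For $s\in(0,1)$ and $b>0$, put $t=bs^{1/p}$.
\begin{itemize}
\item If $t>\tau(s)$, take for $Q$ in \eqref{eq:gibbs} the measure $\mu$ conditioned on $\mathbb B(x,t)$. This gives $\Phi_b^\mu(x)\le(C_1+1)s$.
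\item If $t<\tau(s)$, then $e^{-T\Phi_b^\mu(x)}\le e^{-Ts}+e^{-c_1Ts}$. Hence $\Phi_b^\mu(x)\ge c_1s/2$ whenever $s\ge s_0:=\min\{1,2/(c_1T)\}$.
\end{itemize}
Integrating over level sets yields
\[
\frac{c_1}2\int_{s_0}^1\tau(s)s^{-1/p}\,ds\le\int_0^\infty\Phi_b^\mu(x)\,db\le(C_1+1)\int_0^1\tau(s)s^{-1/p}\,ds .
\]
The omitted integral over $(0,s_0)$ is at most $C_\kappa\diam(\S)T^{-\beta}\asymp_\kappa\omega(1/T)$. By Theorems~\ref{thm:offline}(ii) and~\ref{thm:upper}, this is at most $C_\kappa\Gamma_T$. Now (i) follows from Theorem~\ref{thm:online}.

(ii) For the upper bound, use in (i) a measure that spreads mass at least $2^{-k-1}$ uniformly over a net attaining $e_{2^k}$, for each $k$ with $2^k\le T$. For $t>e_{2^k}$, the logarithm in (i) is then at most $2^{k+1}$. The integrand vanishes for $t>\diam(\S)$, and convexity gives $\diam(\S)\le4e_1$. Summing over the intervals between consecutive radii gives the bound.

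For the lower bound, let $\pi$ be uniform on an $(e_n/2)$-separated set of at least $2^n$ points, and put $b=e_n(T/n)^{1/p}$. By \eqref{eq:stablephi}, distinct points satisfy $\varphi_b(x-y)\ge c_\kappa n/T$. Hence
\[
F_b(\pi)\ge-\frac1T\log\big(2^{-n}+(1-2^{-n})e^{-c_\kappa n}\big)\ge c_\kappa'\,\frac nT ,
\]
and Theorem~\ref{thm:offline}(i) applies. For the $\ell_2$ norm, the same estimates hold for the envelope that equals $(T/n)^{1/p}G$ with probability $n/T$ and zero otherwise. This envelope satisfies the directional moment bound.

The table follows from standard estimates of $e_n$. For the $\ell_2$ ball and the cube, volume comparison gives $e_n\le C\diam(\S)2^{-n/d}$ and $e_d\ge c\diam(\S)$. For the other two sets, Sudakov's inequality gives $e_n\le C\min\{1,\sqrt{a/n}\}$, with $a=\log d$ and $a=m$ respectively. Because $\beta<1/2$, the sum in (ii) is then at most $C_\kappa(a/T)^\beta$. The matching lower bounds come from the vertices of the $\ell_1$ ball, and from an $m$-dimensional Euclidean unit ball inside the nuclear ball.

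(iii) The upper bound follows from the last assertion of Theorem~\ref{thm:online} with a Gaussian envelope.

For the lower bound, draw $m\sim N(0,I_d/T)$, and take $f=\ip m\cdot$ and $g_t=m+G_t$. The posterior mean of $m$ has law $N(0,I_d/(2T))$. Every method therefore has average error at least $(1-2^{-1/2})\,w(\S)/\sqrt T$. Since $T\ge d$, the event $\{\|m\|_2>K\}$ contributes at most
\[
\frac{\diam(\S)}{\sqrt T}\,\E\big[\|G\|_2\,\mathbf 1\{\|G\|_2>K\sqrt d\}\big].
\]
This expectation tends to zero as $K\to\infty$, uniformly in $d$, and $\diam(\S)\le3w(\S)$. For a universal $K$, the instances with $\|m\|_2\le K$ thus carry at least half of the lower bound. After division by $\sqrt{1+K^2}$, they satisfy \eqref{eq:PL}.\qed

\end{document}
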